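# Equation Degrees and Universality for Two-Component Birkhoff Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ideal of the Birkhoff model on $S_n$ is generated by quadrics and cubics. We show that, for large $n$, the Zariski closure of its two-component mixture model cannot be cut out, even as a set, by equations of degree below $2^{cn^2}$, where $c>0$ is absolute. This matches the Bézout bound up to a logarithmic factor in the exponent. Every affine algebraic set occurs as an affine-linear section of one of these varieties. In the opposite direction, among vectors with no zero coordinate the two-component variety is cut out by equations whose degree and number of variables are bounded independently of $n$. This fails for each fixed number $k\ge3$ of components: degree $2^{\Omega(n^2)}$ is then needed in every neighborhood of the uniform distribution. The uniform bounds for two components are not explicit, and we do not list generators of the ideals.

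## 1 The model and the results

For a complex $n\times n$ matrix $T$, put

$$w_T(\sigma)=\prod_{i=1}^n T_{i,\sigma(i)}\qquad(\sigma\in S_n).$$

Let $V_{n,k}\subset\mathbb C^{S_n}$ be the closure of the set of sums $w_{T_1}+\dots+w_{T_k}$. Zariski and Euclidean closures agree here, as for every image of a complex polynomial map. Thus $V_{n,1}$ is the cone over the Birkhoff toric variety, and $V_{n,k}$ is the cone over its $k$th secant variety. An *equation* of $V_{n,k}$ is a homogeneous polynomial vanishing on it, or equivalently on all statistical mixtures of $k$ Birkhoff distributions. Let $\delta(n,k)$ be the least $d$ such that the equations of degree at most $d$ have zero set $V_{n,k}$. Every generating set of the ideal contains an element of degree at least $\delta(n,k)$.

The equations of $V_{4,2}$ are the subject of Problem 58 in the AIM list [2]. Ferudun [1] proved that they begin in degree seven, and left the global ideal open. We determine roughly how complicated a global description must be for general $n$.

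Known results suggest a uniform degree bound. Yamaguchi, Ogawa and Takemura [4] proved the conjecture of Diaconis and Eriksson [3] that quadrics and cubics generate the ideal of $V_{n,1}$. Cubics cut out the second secant of every Segre variety [5], and the $k$th secant is cut out in a degree depending only on $k$ [6]. The variety $V_{n,k}$ is the closure of a coordinate projection of such a secant. Nevertheless, no uniform bound exists. Write $e_\sigma$ for the coordinate vectors.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for $k\ge2$ and $n\ge Ck$,*

$$2^{c(n/k)^2}\le\delta(n,k)\le n^{kn^2}.$$

*More precisely, there is an integer $N\ge2^{c(n/k)^2}$ with the following properties.*

*(a) There are $q\in\{0,1\}^{S_n}$ and $\rho\in S_n$ such that, for $t\ne0$, the point $q+te_\rho$ lies in $V_{n,k}$ if and only if $t^N=1$.*

*(b) If $k\ge3$, every neighborhood of the uniform distribution contains a distribution that lies outside $V_{n,k}$ and satisfies all its equations of degree less than $N$.*

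Adding a second component therefore raises the required degree from three to more than any fixed power of $n!$, for large $n$. The restriction $k\ge3$ in (b) is necessary, because for two components all the difficulty lies on the coordinate hyperplanes.

**Theorem 1.2.** *There are absolute constants $d_0$ and $h_0$ with the following property. For every $n$, a vector $p\in\mathbb C^{S_n}$ with no zero coordinate lies in $V_{n,2}$ if and only if it satisfies all equations of $V_{n,2}$ that have degree at most $d_0$ and involve at most $h_0$ coordinates.*

Sections 2–4 prove Theorem 1.1. Section 5 shows that, for each $k\ge2$, every affine algebraic set is an affine-linear section of some $V_{n,k}$. Section 6 proves Theorem 1.2 and can be read independently.

The closest earlier finiteness result is [7, Theorem 10]. For a fixed partition $\lambda$, it cuts out the secants of the moment varieties $\mathcal M_{n,\lambda}$ by finitely many orbits of equations. The Birkhoff variety corresponds to the growing partition $(n-1,\dots,1)$, so that result does not apply to it. Theorem 1.1 shows that the degrees there cannot be uniform in $\lambda$ for two components, although they are for one [7, Theorem 21]. Unbounded secant degrees were already known for quadratic monomial ideals, where they come from odd cycles [9].

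## 2 A coordinate section at the identity

Let $G$ be a loopless digraph on a subset of $[n]$, with positive integer arc lengths and at least one directed cycle. Let $\mathcal C$ be its set of shortest directed cycles, and let $\ell$ be their length. We regard each cycle as a permutation fixing the remaining points, so that $\mathbb C^{\mathcal C}\subset\mathbb C^{S_n}$. Let $Y(\mathcal C)$ be the closure of the set of vectors

$$\Big(\prod_{a\in\tau}x_a\Big)_{\tau\in\mathcal C},\tag{1}$$

where each arc $a$ carries a complex value $x_a$. Multiplying each $x_a$ by $t^{\operatorname{length}(a)}$ multiplies (1) by $t^\ell$, so this set is a cone. Let $Y_k(\mathcal C)$ be the closure of the set of sums of $k$ vectors of the form (1).

**Lemma 2.1.** *For $k\ge2$,*

$$V_{n,k}\cap\big(\mathbb C^{\mathcal C}\oplus\mathbb Ce_{\mathrm{id}}\big)=Y_k(\mathcal C)\oplus\mathbb Ce_{\mathrm{id}}.$$

*Proof.* If the diagonal entries of $T$ are nonzero, then

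$$w_T(\tau)=w_T(\mathrm{id})\prod_{(i,j)\in\tau}T_{ij}/T_{ii}\qquad(\tau\in\mathcal C).$$

By continuity, projection to $\mathbb C^{\mathcal C}$ maps $V_{n,k}$ into $Y_k(\mathcal C)$. This gives one inclusion.

Conversely, let $y$ be a vector of the form (1). Let $T(\varepsilon)$ have ones on the diagonal, the entry $\varepsilon^{\operatorname{length}(a)}x_a$ at each arc $a$, and zeros elsewhere. Since lengths are positive,

$$w_{T(\varepsilon)}=e_{\mathrm{id}}+\varepsilon^\ell y+O(\varepsilon^{\ell+1}).\tag{2}$$

Given $y^1,\dots,y^k$ of the form (1), choose nonzero numbers $\lambda_i$ with sum zero, and let $T_i(\varepsilon)$ correspond to $y^i/\lambda_i$. For any $\mu\in\mathbb C$,

$$\mu\,w_{T_1(\varepsilon)}+\sum_{i=1}^k\lambda_i\varepsilon^{-\ell}w_{T_i(\varepsilon)}\longrightarrow\mu e_{\mathrm{id}}+\sum_{i=1}^ky^i .$$

The left side lies in $V_{n,k}$, since scalars can be absorbed into a row. □

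Cancellation at the identity is what makes two components different from one. The varieties $Y(\mathcal C)$ include the no-three-way-interaction models, whose Markov bases De Loera and Onn showed to be arbitrarily complicated [10]. We need a quantitative construction that uses a constant fraction of the $n^2$ available arcs.

## 3 A large binomial on few vertices

**Lemma 3.1.** *There is an absolute constant $b$ such that, for every integer $m\ge4$, some digraph $G$ with at most $33bm$ vertices and positive integer arc lengths has the following properties.*

*(a) Every directed cycle has at least three arcs. The shortest cycles are triangles, and their union is connected and contains every vertex.*

*(b) The integer relations among the arc-indicator vectors of the shortest cycles are the multiples of a single vector $z$, and $|z_{\tau_0}|=2^{m^2}$ for some shortest cycle $\tau_0$.*

We begin with the doubling telescope that Newman [11], following Speyer, uses to produce large torsion. Reducing the number of vertices by identifications also comes from [11]. Our identifications create unwanted triangles, and the arc lengths must exclude them. We do this by combining the arithmetic-progression graph of Ruzsa and Szemerédi [12] with a convex potential.

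*Proof.* **The telescope.** Put $M=m^2$ and take circles $O_0,\dots,O_M$. For $1\le j\le M$, attach a Möbius band $K_j$ with boundary $O_{j-1}$ and core circle $O_j$. Attach discs $K_0$ and $K_{M+1}$ along $O_0$ and $O_M$. Triangulate the resulting space so that the pieces and circles are subcomplexes and each piece has at most $b$ simplices. The constant $b$ can be absolute because all the bands can be triangulated alike.

Define a digraph $H$ whose vertices are the simplices. The *class* $r\in\{0,1,2\}$ of a vertex is its dimension. Its *level* is the least $j$ for which it lies in $K_j$. Join incident simplices by an arc from class $r$ to class $r+1\pmod 3$. Each level has at most $b$ vertices, and an arc changes the level by at most one.

The directed triangles of $H$ are exactly the triangles of the barycentric subdivision. Their union is connected and covers $H$. Oriented along its arcs, each has the sum of its three arcs as its boundary. The integer relations among their indicator vectors are therefore the integral $2$-cycles.

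Deleting the circles leaves two open discs and $M$ open annuli, and a $2$-cycle is a multiple of the orientation on each. With suitable orientations their boundaries are

$$O_0,\qquad 2O_j-O_{j-1}\quad(1\le j\le M),\qquad -O_M.$$

The $2$-cycles are thus the multiples of one cycle, with coefficients $1,1,2,4,\dots,2^M$ on $K_0,\dots,K_{M+1}$.

It remains to construct a small quotient $G$ of $H$, bijective on arcs, whose shortest cycles are exactly the images of the directed triangles of $H$.

**The quotient.** Write each level as $dm+t$, with $0\le t<m$ and $0\le d\le m$. Call a vertex *private* if $t\le2$. Otherwise call it *shared*, and say that it lies in *strip* $d$. Number the vertices within each level by $\iota\in[b]$. Keep the private vertices distinct, and identify shared vertices that have the same triple

$$(r,\ \iota,\ t+4rd).\tag{3}$$

The quotient $G$ has at most $27bm+3b(m+1)\le33bm$ vertices. The quotient map preserves classes and is injective on each strip.

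An arc between shared vertices lies within one strip $d$. If it goes from class $r$ to class $r'$, the last coordinate of (3) changes by

$$4(r'-r)d+\theta,\qquad|\theta|\le1.\tag{4}$$

Hence its image determines $d$, and so determines the arc. Since private levels come in blocks of three, the shared neighbors of a private vertex all lie in one level. The same holds for the shared neighbors of two adjacent private vertices taken together. It follows that the quotient map is bijective on arcs.

**The lengths.** For a vertex $v$ of $H$ with class $r$ and level $dm+t$, put $\phi(v)=rd^2$. Give the arc $u\to v$, and its image in $G$, the length

$$5m^2+\phi(v)-\phi(u)\ \ge\ 3m^2.$$

Triangles of $H$ have length $15m^2$. The number of arcs of a directed cycle of $G$ is divisible by three, and cycles with six or more arcs have length at least $18m^2$. So it suffices to examine the directed triangles of $G$.

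A triangle with three private vertices lifts to $H$. If it has exactly two, the two lifts of its shared vertex lie in the same level. They coincide, so the triangle lifts. If it has exactly one, the two arcs at that vertex lift to arcs whose other ends lie in one level, in some strip $d$. By (4), the third arc also comes from strip $d$, and again the triangle lifts.

Finally, suppose that all three vertices are shared. Let the arcs leaving classes $0,1,2$ come from strips $d_0,d_1,d_2$. The three changes (4) sum to zero, so $4|d_0+d_1-2d_2|\le3$. Thus $d_0+d_1=2d_2$, and the length is

$$15m^2+d_0^2+d_1^2-2d_2^2=15m^2+\tfrac12(d_0-d_1)^2.$$

This exceeds $15m^2$ unless the three strips agree, in which case the triangle lifts. □

The image of a homomorphism of tori is closed, and is cut out by the characters that are trivial on it. For the shortest cycles $\mathcal C$ of this graph we therefore have

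$$Y(\mathcal C)\cap(\mathbb C^*)^{\mathcal C}=\Big\{y\in(\mathbb C^*)^{\mathcal C}:\prod_\tau y_\tau^{z_\tau}=1\Big\}.\tag{5}$$

## 4 From toric equations to mixture equations

Taking sums of points of the hypersurface (5) loses its equation. To retain it, we attach labels that force the components apart, even in a limit.

Replace each vertex $v$ of the graph of Lemma 3.1 by $k$ parallel paths $v^-\to v^i\to v^+$, with arcs of length one. Replace each old arc $u\to v$ by $u^+\to v^-$, keeping its length. A directed cycle of the new graph is a cycle of $G$ with a label in $[k]$ at each vertex, and its length increases by two per vertex. By Lemma 3.1(a), the new set of shortest cycles is $\mathcal C'=\mathcal C\times[k]^3$.

A point of $\mathbb C^{\mathcal C'}$ assigns a $k\times k\times k$ tensor to each triangle $\tau=(v_0,v_1,v_2)$. The variety $Y_k(\mathcal C')$ is the closure of the set of families

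$$P_\tau=\sum_{i=1}^kx^i_\tau\;\xi^i_{v_0}\otimes\xi^i_{v_1}\otimes\xi^i_{v_2},\qquad x^i\in Y(\mathcal C),\quad\xi^i_v\in\mathbb C^k.\tag{6}$$

Any $\xi^i_v$ may be rescaled by a nonzero number, with compensation on the arcs entering $v$. This keeps $x^i$ in $Y(\mathcal C)$.

**Lemma 4.1.** *Let $y^1,\dots,y^k\in(\mathbb C^*)^{\mathcal C}$. The family*

$$Q_\tau=\sum_{i=1}^ky^i_\tau\;e_i\otimes e_i\otimes e_i$$

*lies in $Y_k(\mathcal C')$ if and only if every $y^i$ lies in $Y(\mathcal C)$.*

*Proof.* Sufficiency follows from (6). For necessity, take a sequence of families (6) converging to $Q$. We use the classical eigenvector argument for uniqueness of tensor decompositions.

Let $\Xi_v$ be the matrix with columns $\xi_v^i$. Contract the third factor of $P_\tau$ with $(1,\dots,1)$ and with $(1,2,\dots,k)$. This gives matrices $M_j=\Xi_{v_0}D_j\Xi_{v_1}^{\mathsf T}$, for $j=1,2$, with $D_j$ diagonal. The limit of $M_1$ is invertible, so eventually

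$$\Xi_{v_0}D_2D_1^{-1}\Xi_{v_0}^{-1}=M_2M_1^{-1}\longrightarrow\operatorname{diag}(1,\dots,k).$$

The limit has simple eigenvalues. Hence the lines spanned by the columns of $\Xi_{v_0}$ approach the $k$ coordinate axes. The same argument applies at every vertex. After passing to a subsequence and rescaling, each $\Xi_v$ converges to a permutation matrix $\Pi_v$.

Applying $\Xi_{v_0}^{-1}\otimes\Xi_{v_1}^{-1}\otimes\Xi_{v_2}^{-1}$ to $P_\tau$ gives the diagonal tensor with entries $x^i_\tau$. Its limit $(\Pi_{v_0}^{-1}\otimes\Pi_{v_1}^{-1}\otimes\Pi_{v_2}^{-1})Q_\tau$ is therefore diagonal. This forces $\Pi_{v_0}=\Pi_{v_1}=\Pi_{v_2}$. By connectedness, all the $\Pi_v$ agree. After renumbering the components, $x^i\to y^i$, and so $y^i\in Y(\mathcal C)$. □

*Proof of Theorem 1.1.* The labeled graph has at most $66bkm$ vertices. For $n\ge264bk$, take $m=\lfloor n/(66bk)\rfloor$ and $N=2^{m^2}$. Then $m\ge4$, and $N\ge2^{c(n/k)^2}$ with $c=(132b)^{-2}$.

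Let $\rho=(\tau_0,1,1,1)\in\mathcal C'$. Let $q$ be the indicator vector of all cycles $(\tau,i,i,i)$ other than $\rho$. Then $q+te_\rho$ is the family of Lemma 4.1 with $y^1_{\tau_0}=t$ and all other $y^i_\tau$ equal to one. Lemma 2.1, Lemma 4.1 and (5) give (a).

An equation of degree less than $N$ has $N$ zeros on this line, so it vanishes on the whole line. In particular it vanishes at $q+2e_\rho\notin V_{n,k}$. Thus $\delta(n,k)\ge N$.

For (b), let $q'$ be obtained from $q$ by deleting the cycles with label $k$. Put

$$\Phi(s,t,\mu,T)=s(q'+te_\rho)+\mu e_{\mathrm{id}}+w_T.$$

If $t^N=1$, then $q'+te_\rho\in Y_{k-1}(\mathcal C')$. Since $k-1\ge2$, Lemma 2.1 gives $\Phi(s,t,\mu,T)\in V_{n,k}$ for these $t$ and all $s,\mu,T$. So every equation of degree less than $N$ vanishes on the entire image of $\Phi$.

The vector $q-q'$ has the form (1) for the labeled graph. By (2), it is a limit of vectors $\mu e_{\mathrm{id}}+w_T$. The closure of the image of $\Phi$ therefore contains $q+2e_\rho$, and $\Phi^{-1}(V_{n,k})$ is a proper algebraic subset of the parameter space. Choose real parameters outside it, close to $(0,0,0,J)$, where $J$ is the all-ones matrix. Normalizing the resulting positive vector proves (b).

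Finally, $V_{n,k}$ is irreducible and is parametrized by forms of degree $n$ in $kn^2$ variables. Its degree is at most $n^{kn^2}$ by Bézout's inequality. An irreducible variety is cut out as a set by polynomials whose degrees are at most its own [13]. Since $V_{n,k}$ is a cone, they may be taken homogeneous. □

## 5 Universality of linear sections

**Theorem 5.1.** *Let $k\ge2$, and let $Z\subset\mathbb C^m$ be any algebraic set. For some $n$ there is an injective affine-linear map $\psi:\mathbb C^m\to\mathbb C^{S_n}$ with $\psi^{-1}(V_{n,k})=Z$.*

No Veronese re-embedding is used, so the statement is false for $k=1$, where all sections are cut out by cubics. The proof combines commutation conditions like Strassen's [14] with the evaluation of polynomials by matrix products, as in [15].

*Proof.* Let $\Gamma$ be a bipartite graph with left vertices $u$ and right vertices $v$. Form a digraph, with unit lengths and one common vertex $o$, as the union of the cycles

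$$o\to u^i\to u\to v\to v^j\to o\qquad(uv\in\Gamma,\ i,j\in[k]).$$

These are all its directed cycles. By Lemma 2.1, the corresponding coordinate section of $V_{n,k}$ is the closure $R(\Gamma)$ of the set of families of $k\times k$ matrices

$$P_{uv}=A_uD_{uv}B_v\qquad(D_{uv}\text{ diagonal}).\tag{7}$$

For a disjoint union of graphs, $R$ is the product of the separate varieties. For a single edge it is the whole matrix space.

Suppose that $\Gamma$ consists of two cycles meeting only at a left vertex $u_0$, and that all $P_{uv}$ are invertible. To each cycle $u_0v_1u_1\cdots v_su_0$ associate the product

$$W=P_{u_0v_1}P_{u_1v_1}^{-1}P_{u_1v_2}\cdots P_{u_0v_s}^{-1}.$$

Under (7), both products are diagonalized by $A_{u_0}$. By continuity, they commute at every invertible family in $R(\Gamma)$.

Conversely, if both products are diagonal, the family lies in $R(\Gamma)$. To see this, put $A_{u_0}=I$, take $D_{uv}=I$ on all but the last edge of each cycle, and solve (7) successively. On the last edge, $P_{u_0v_s}=W^{-1}B_{v_s}$ has the required form.

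Now let $f\in\mathbb C[y_1,\dots,y_m]$ be nonzero. Choose $\theta\in\mathbb C$ such that no $y_i-\theta$ divides $f$; this excludes finitely many values. Write

$$f=\sum_\alpha c_\alpha\prod_i(y_i-\theta)^{\alpha_i},\qquad G_\alpha=\prod_i\operatorname{diag}(y_i-\theta,1,\dots,1)^{\alpha_i}.$$

On the open set $U_\theta$ where all $y_i\ne\theta$, we have

$$\prod_\alpha G_\alpha(I+c_\alpha E_{12})G_\alpha^{-1}=I+f(y)E_{12}.$$

The left side is a word in affine-linear matrices and their inverses. After inserting identity matrices, it is the product $W$ along one cycle. Give a second cycle the constant product $\operatorname{diag}(1,\dots,k)$.

We obtain an affine-linear family $\psi_{f,\theta}(y)$. For $y\in U_\theta$, it lies in $R(\Gamma)$ exactly when $f(y)=0$. By the choice of $\theta$, the set $U_\theta\cap\{f=0\}$ is dense in $\{f=0\}$. Hence $\psi_{f,\theta}$ maps every zero of $f$ into $R(\Gamma)$.

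Take finitely many nonzero polynomials defining $Z$, and $m+1$ admissible values of $\theta$ for each. Any $m+1$ of the sets $U_\theta$ cover $\mathbb C^m$. The disjoint union of all these graphs therefore gives an affine-linear map with preimage exactly $Z$. Adding $m$ isolated edges carrying the matrices $y_iI$ makes it injective. □

## 6 Bounded degree under full support

We first treat functions that depend on a fixed number of rows and columns. For this we use the theorem of Draisma, Eggermont, Farooq and Meier [8, Theorem 1.1.1]: if $B\to A$ is a morphism of finitely generated FI-algebras over a Noetherian ring, and $A$ is generated in width at most one, then its kernel has the same radical as a finitely generated FI-ideal.

Fix $r\ge1$ and a finite set $W\supset[r]$. Let $\mathcal J_W$ be the space of functions on $\operatorname{Sym}(W)$ that depend only on the entries of the permutation matrix in rows $1,\dots,r$ and in columns $1,\dots,r$. Call a $W\times W$ matrix *bordered* if all its entries outside these rows and columns are one. Let $Z_W\subset\mathcal J_W\times\mathcal J_W\times\mathbb C$ be the closure of the set of triples

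$$(w_A+w_B,\ \varepsilon w_A,\ \varepsilon),\qquad A,B\text{ bordered},\quad\varepsilon\in\mathbb C.$$

For a matrix $H$, write $L_H(\sigma)=\sum_iH_{i,\sigma(i)}$.

**Lemma 6.1.** *(a) There is $n_0=n_0(r)$ such that, for $n\ge n_0$, a point of $\mathcal J_{[n]}\times\mathcal J_{[n]}\times\mathbb C$ lies in $Z_{[n]}$ whenever its restriction to $\operatorname{Sym}(W)$ lies in $Z_W$ for all $[r]\subset W\subset[n]$ with $|W|=n_0$.*

*(b) If $(f,g,0)\in Z_{[n]}$, then $f+gL_H\in V_{n,2}$ for every matrix $H$.*

*Proof.* Regard the coordinate rings as FI-algebras in the set $W\setminus[r]$. A coordinate of $\mathcal J_W$ mentions at most $2r$ elements of that set, and a variable entry of a bordered matrix mentions at most one. Both algebras are finitely generated, so the quoted theorem gives (a).

For (b), let $\circ$ denote the entrywise product and $J$ the all-ones matrix. Pass to the limit in

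$$w_{A\circ(J+\varepsilon H)}+w_B=(w_A+w_B)+\varepsilon w_A\big(L_H+O(\varepsilon)\big).\qquad\square$$

We reduce the general case to this lemma by means of an ultraproduct, a standard method for obtaining uniform bounds [16].

*Proof of Theorem 1.2.* **Step 1: a limiting counterexample.** The *type* of a finite indexed set $U$ of permutations is the family of nonempty subsets $\{\sigma\in U:\sigma(i)=j\}$. It determines the integer relations among their permutation matrices. It also determines the closure of the projection of $V_{n,2}$ to $\mathbb C^U$. There are finitely many types of each size. So it suffices to find $h_0$ with no restriction on degrees, and $d_0$ then exists automatically.

Suppose that there is no such $h_0$. For each $\nu$, choose $p^{(\nu)}\in(\mathbb C^*)^{S_{n_\nu}}\setminus V_{n_\nu,2}$ satisfying all equations that involve at most $\nu$ coordinates. Necessarily $n_\nu\to\infty$.

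Take ultraproducts over a nonprincipal ultrafilter. We obtain an algebraically closed field $\mathbb F$, a group $\Sigma$ of permutations of an infinite index set, and a function $p:\Sigma\to\mathbb F^*$. An object is *internal* if it is an ultraproduct of objects at the finite stages. By Łoś's theorem, a first-order statement about internal objects holds exactly when it holds for almost all $\nu$. Anything first-order definable from internal objects and finitely many parameters is internal.

Let $\Lambda$ be the additive group generated by the permutation matrices of $\Sigma$. It is torsion-free, so the group algebra $\mathbb F[\Lambda\oplus\Lambda]$ has a fraction field $K$. The two summands give homomorphisms $x,y:\Lambda\to K^*$. Put $P_\sigma=x_\sigma+y_\sigma$.

A finite subset $U\subset\Sigma$ has the same type as its representatives at almost all stages. The polynomial relations among the $P_\sigma$, for $\sigma\in U$, form the ideal over $\mathbb F$ of the projection of that type. Hence $p$ satisfies them, and $P_\sigma\mapsto p_\sigma$ defines a homomorphism $\mathbb F[P_\sigma:\sigma\in\Sigma]\to\mathbb F$.

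A homomorphism from a subring of $K$ to an algebraically closed field extends to a valuation ring $\mathcal O$ of $K$, with kernel its maximal ideal $\mathfrak m$ [17, Chapter 5]. Write $\operatorname{val}$ for the valuation and a bar for the residue in $\mathbb F$. Then

$$\overline{P_\sigma}=p_\sigma\ne0\qquad(\sigma\in\Sigma).$$

The functions $x$ and $y$ are not internal and may have negative valuations. We must extract an internal description of $p$ from them.

**Step 2: switches.** A *switch* $s$ is specified by distinct rows $i,i'$ and distinct columns $j,j'$. It *applies* to $\sigma$ if $\sigma(i)=j$ and $\sigma(i')=j'$, and then $s\sigma$ is obtained by exchanging these two values. We call rows and columns *lines*, and call switches *disjoint* if they share no line.

The ratios $x_s=x_{s\sigma}/x_\sigma$ and $y_s=y_{s\sigma}/y_\sigma$ do not depend on $\sigma$. Reversing $s$ inverts them. Direct expansion gives

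$$P_{s\sigma}-y_sP_\sigma=(x_s-y_s)\,x_\sigma.\tag{8}$$

If $s$ and $t$ are disjoint and both apply to $\sigma$, it also gives

$$P_{st\sigma}=x_sP_{t\sigma}+y_tP_{s\sigma}-x_sy_tP_\sigma.\tag{9}$$

Since $p$ has no zero, (9) rules out disjoint switches with $x_s,y_t\in\mathfrak m$. If some $y_t$ lies in $\mathfrak m$, let $E$ be the set of the four lines of $t$. Otherwise every $y_t$ is a unit; in that case interchange $x$ and $y$, and let $E$ be empty.

Call a line *free* if it is not in $E$, and call a switch free if its four lines are free. In both cases, **$x_s$ is a unit for every free switch $s$.** We shall enlarge $E$ several times, always keeping it finite.

Let $E(\sigma)$ be the set of lines that $\sigma$ matches to lines of $E$. Thus $|E(\sigma)|=|E|$. We use the following observation.

$(*)$ *Given $l$ pairwise disjoint free switches avoiding $E(\sigma)$, at most $2l$ free switches take $\sigma$ to a permutation to which all of them apply. This does not change $\operatorname{val}x_\sigma$.*

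Indeed, a missing entry $(i,j)$ is installed by exchanging the values in rows $i$ and $\sigma^{-1}(j)$. That switch is free and preserves the entries already installed.

**Step 3: an internal description.** We claim that, after enlarging $E$, there is $\varpi\in\mathfrak m$ with the following properties.

1. Every $\varpi x_\sigma$ lies in $\mathcal O$, and the function $g_\sigma=\overline{\varpi x_\sigma}$ is internal.
2. For free $s$, the element $y_s$ is a unit, and the function $\gamma_s=\overline{y_s}$ is internal.
3. There is an internal $\mathbb F$-valued function $h$ on free switches, which extends additively to the subgroup of $\Lambda$ they generate, such that

$$p_{s\sigma}=\gamma_s(p_\sigma+h_sg_\sigma),\qquad g_{s\sigma}=\gamma_sg_\sigma.\tag{10}$$

Here a switch is identified with the change it makes to the permutation matrix.

If $y_t\in\mathcal O$, then $(x_t-y_t)x_\sigma\in\mathcal O$ whenever $t$ applies to $\sigma$, by (8). Call $t$ *active* if $y_t\in\mathcal O$ and this element is a unit for some such $\sigma$.

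Suppose first that there is no infinite family of pairwise disjoint free active switches. Add the lines of a maximal such family to $E$, so that no free switch is active. If $s$ is free and $y_s\in\mathcal O$, then (8) gives $p_{s\sigma}=\overline{y_s}\,p_\sigma$, so $y_s$ is a unit. Considering reverses, this holds for every free $s$. The claim follows with $\varpi=0$, $g=0$, $h=0$ and $\gamma_s=p_{s\sigma}/p_\sigma$.

Now suppose that $t_1,t_2,\dots$ is an infinite such family. Put $a_i=\operatorname{val}(x_{t_i}-y_{t_i})\ge0$. By $(*)$, every $\sigma$ satisfies

$$\operatorname{val}x_\sigma\ge-a_i\quad\text{for all but at most }|E|\text{ indices }i.\tag{11}$$

Apply (11) to a permutation witnessing that $t_j$ is active. It shows that $a_i\ge a_j$ for all but at most $|E|$ indices $i$. So the $a_i$ take finitely many values, and all but at most $|E|$ of them equal the largest value $a$. Discard the other switches. By (11), $\operatorname{val}x_\sigma\ge-a$ for all $\sigma$, with equality at some $\sigma_0$.

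Choose $\varpi$ of valuation $a$, taking $\varpi=1$ if $a=0$, and put $g=\overline{\varpi x}$. Add $E(\sigma_0)$ to $E$, and discard the finitely many $t_i$ that cease to be free. Now $E(\sigma_0)=E$, and $(*)$ gives:

$(**)$ *Any finitely many pairwise disjoint free switches apply simultaneously to some $\rho$ with $g_\rho\ne0$.*

We show that $g$ is internal. Let $\Omega$ be the internal set of permutations to which one of $t_1,\dots,t_{|E|+5}$ applies. If $t_i$ applies to $\sigma$, then (8) gives

$$g_\sigma=\overline{\varpi/(x_{t_i}-y_{t_i})}\ \big(p_{t_i\sigma}-\overline{y_{t_i}}\,p_\sigma\big).$$

This defines $g$ on $\Omega$ using finitely many parameters from $\mathbb F$.

A free switch $s$ is disjoint from one of $t_1,\dots,t_5$. By $(**)$, there is $\rho$ with $\rho,s\rho\in\Omega$ and $g_\rho\ne0$. For every such $\rho$ we have $\overline{x_s}=g_{s\rho}/g_\rho$. Hence $s\mapsto\overline{x_s}$ is internal. By $(*)$, every permutation is at most two free switches away from $\Omega$. The identity $g_{s\sigma}=\overline{x_s}\,g_\sigma$ then shows that $g$ is internal on all of $\Sigma$.

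If $a=0$, the internal functions $g=\overline x$ and $p-g=\overline y$ satisfy all binomial relations among permutations. The ideal of $V_{n,1}$ is generated by binomials of degrees two and three [4, Theorem 2.1]. By Łoś's theorem, $p^{(\nu)}$ is a sum of two points of $V_{n_\nu,1}$ for almost all $\nu$, a contradiction. Therefore $a>0$ and $\varpi\in\mathfrak m$.

For free $s$, take $\rho$ as in $(**)$. Both $x_\rho$ and $x_{s\rho}$ have valuation $-a<0$. So do $y_\rho$ and $y_{s\rho}$, because $P_\rho$ and $P_{s\rho}$ are units. Thus $y_s$ is a unit, and (8) gives $\operatorname{val}(x_s-y_s)\ge a$. Write

$$x_s/y_s=1+\varpi\eta_s\quad(\eta_s\in\mathcal O),\qquad h_s=\overline{\eta_s}.$$

Then $\gamma_s=\overline{y_s}=\overline{x_s}$ is internal, and (8) gives (10). The function $h$ is additive because $1+\varpi\eta\mapsto\overline\eta$ is a homomorphism. It is internal because (10) determines it at any permutation with $g\ne0$ to which the switch applies. The claim is proved.

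**Step 4: normalization.** Enlarge $E$ to consist of the rows and columns indexed by a nonempty finite set, which we label $[r]$. Fix an index $o\notin[r]$. For $i,j\notin[r]\cup\{o\}$, let $s_{ij}$ be the switch replacing the entries $(i,o),(o,j)$ by $(i,j),(o,o)$. Put $s_{ij}=0\in\Lambda$ if $i=o$ or $j=o$. A free switch $s$ replacing $(i,j),(i',j')$ by $(i,j'),(i',j)$ satisfies

$$s=s_{ij'}+s_{i'j}-s_{ij}-s_{i'j'}\quad\text{in }\Lambda.\tag{12}$$

Define internal matrices by $T_{ij}=\gamma_{s_{ij}}$ and $H_{ij}=h_{s_{ij}}$ for $i,j\notin[r]\cup\{o\}$. Let all other entries of $T$ be one, and all other entries of $H$ be zero. The functions $w_T$ and $L_H$, formed stage by stage, are internal. By (12),

$$w_T(s\sigma)=\gamma_sw_T(\sigma),\qquad L_H(s\sigma)=L_H(\sigma)+h_s$$

for free $s$.

Divide $p,x,y,g$ by $w_T$. At the finite stages this does not affect membership in $V_{n_\nu,2}$. We may thus assume that $\gamma_s=1$ for all free $s$. By (10), the internal functions $g$ and

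$$f=p-gL_H$$

are invariant under free switches. So at almost every stage they belong to $\mathcal J_{[n_\nu]}$.

**Step 5: the finite restrictions.** We show that $(f,g,0)$ restricts to an $\mathbb F$-point of $Z_W$ for every finite $W\supset[r]$. Choose a new index $o\notin W$, define the switches $s_{ij}$ using this index, and put $W'=W\cup\{o\}$.

On $\operatorname{Sym}(W')$, the function $L_H$ equals $L_{H'}$ for a finite matrix $H'$, since a constant can be absorbed into a row. Put $\tilde x=x\,w_{J-\varpi H'}$ on this group. Since $\varpi x\in\mathcal O$ and $\varpi\in\mathfrak m$,

$$\overline{\tilde x+y}=f,\qquad\overline{\varpi\tilde x}=g.$$

Identity (8) also holds for the pair $(\tilde x,y)$. Since $f$ is invariant and $\overline{y_s}=1$, it gives

$$(\tilde x_s-y_s)\,\tilde x_\sigma\in\mathfrak m\tag{13}$$

for every free switch $s$ within $W'$ that applies to $\sigma\in\operatorname{Sym}(W')$.

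Define $W\times W$ matrices by $\alpha_{ij}=\tilde x_{s_{ij}}$ and $\beta_{ij}=y_{s_{ij}}$ for $i,j\notin[r]$, with ones elsewhere. All their entries are units, and $\overline{\beta_{ij}}=1$. Let $\sigma\in\operatorname{Sym}(W)$ have $\sigma(i)=j$ with $i,j\notin[r]$. Since $\sigma(o)=o$, the reverse of $s_{ij}$ applies to $\sigma$. By (13), $(\beta_{ij}/\alpha_{ij}-1)\tilde x_\sigma\in\mathfrak m$. A telescoping sum gives

$$\big(w_\beta(\sigma)/w_\alpha(\sigma)-1\big)\,\tilde x_\sigma\in\mathfrak m.$$

Consequently, the functions $x'=\tilde x/w_\alpha$ and $y'=y/w_\beta$ on $\operatorname{Sym}(W)$ satisfy

$$\overline{(x'+y',\ \varpi x',\ \varpi)}=(f,g,0).\tag{14}$$

Both $x'$ and $y'$ are characters of the lattice generated by the $W\times W$ permutation matrices. Over an algebraic closure of $K$ they extend to $\mathbb Z^{W\times W}$, so $x'=w_A$ and $y'=w_B$ for matrices with nonzero entries. By (12), both functions are invariant under free switches. Hence the blocks of $A$ and $B$ outside the first $r$ rows and columns have rank one. Rescaling rows and columns, and compensating in the first row, makes $A$ and $B$ bordered. The triple under the bar in (14) therefore satisfies the equations of $Z_W$, and so does its residue.

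Apply this to all $W$ of size $n_0(r)$. By Łoś's theorem and Lemma 6.1(a), we have $(f^{(\nu)},g^{(\nu)},0)\in Z_{[n_\nu]}$ for almost all $\nu$. Lemma 6.1(b) then gives

$$p^{(\nu)}=f^{(\nu)}+g^{(\nu)}L_{H^{(\nu)}}\in V_{n_\nu,2},$$

contrary to the choice of $p^{(\nu)}$. □

## 7 Dependencies and limitations

No step relies on computation. The lower bounds in Theorem 1.1 and Theorem 5.1 use only the constructions above and elementary algebraic geometry. Theorem 1.2 uses two substantial earlier results: cubic generation of the Birkhoff ideal [4] and the image-closure theorem [8].

For fixed $k\ge2$, we have located $\log\delta(n,k)$ between constant multiples of $n^2$ and $n^2\log n$. The exact order remains open. The lower bound requires large $n$ and does not determine the ideal of $V_{4,2}$ asked for in [1, 2]. Theorems 1.2 and 5.1 are statements about sets rather than schemes, and our proof gives no values for $d_0$ and $h_0$. All the results concern the complex varieties. We do not describe the inequalities that distinguish statistical mixtures from the other positive points of these varieties.
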